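# Sharp Stepsize Conditions for the Subgradient Method in Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the normalized subgradient method with generalized projections in a uniformly convex and uniformly smooth Banach space $B$. For nonsummable stepsizes tending to zero, Alber and Iusem proved that $\liminf f(x^k)=\inf f$ if $B$ is 2-uniformly convex or the feasible set is bounded. We prove this conclusion without either hypothesis, under the condition $\liminf_n\sum_{k\le n}\rho_{B^*}(\alpha_k/\sqrt{A_n})=0$, where $A_n=\alpha_1+\dots+\alpha_n$. For bounded stepsizes, this condition is also necessary in every infinite dimensional $L_p$ space with $2\le p<\infty$. In particular, the stepsizes $k^{-a}$, $0<a\le1$, work there for all problems exactly when $a>1-2/p$. We also show that $B$ is 2-uniformly convex if and only if all nonsummable stepsizes tending to zero work in $\ell_2(B)$. Finally, when a solution exists and the subgradients are bounded, we estimate the whole sequence of functional values.

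**Key words:** *subgradient method, duality mapping, generalized projection, modulus of convexity, stepsize condition, rate of convergence.*

**AMS Subject Classification:** 90C25, 90C48, 46B20.

## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega. \tag{1.1}$$

Here $B$ is a real uniformly convex and uniformly smooth Banach space of dimension at least two, $f:B\to\mathbf R$ is convex and continuous, and $\Omega\subseteq B$ is nonempty, closed and convex. We put $f^*=\inf_\Omega f\in[-\infty,\infty)$.

Write $\delta_B$ for the modulus of convexity of $B$, and

$$\rho(\tau)=\rho_{B^*}(\tau)=\sup\Big\{\tfrac12\big(\|\varphi+\psi\|_*+\|\varphi-\psi\|_*\big)-1:\ \|\varphi\|_*=1,\ \|\psi\|_*=\tau\Big\}$$

for the modulus of smoothness of $B^*$. The space $B$ is *$p$-uniformly convex*, $2\le p<\infty$, if $\delta_B(\epsilon)\ge c_0\epsilon^p$ for some $c_0>0$. For these $p$, the $L_p$ spaces are examples. Throughout, $q=p/(p-1)$.

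Let $J:B\to B^*$ be the normalized duality mapping and $J^*=J^{-1}$. The Lyapunov functional and the generalized projection of [1] are

$$V(\varphi,x)=\tfrac12\|\varphi\|_*^2-\langle\varphi,x\rangle+\tfrac12\|x\|^2,\qquad \pi_\Omega(\varphi)=\arg\min_{x\in\Omega}V(\varphi,x).$$

Starting from $x^1\in B$, the method is

$$x^{k+1}=\pi_\Omega(Jx^k-\alpha_kv^k),\qquad v^k=\frac{u^k}{\|u^k\|_*},\qquad u^k\in\partial f(x^k), \tag{1.2}$$

with $v^k=0$ if $u^k=0$. We always assume that

$$\alpha_k>0,\qquad A_n:=\sum_{k=1}^n\alpha_k\to\infty,$$

and we set $A_0=0$. We call $\{\alpha_k\}$ *admissible for $B$* if

$$\liminf_{k\to\infty}f(x^k)=f^* \tag{1.3}$$

holds for all $f$, $\Omega$ and $x^1$ as above and for every choice of subgradients.

Let us recall what is known. Polyak [15] proved that $\alpha_k\to0$ implies admissibility in a Hilbert space, and Kiwiel [7] treated quasiconvex objectives. The classical efficiency estimate [13, Section 3.2.3] shows that $\liminf_nA_n^{-1}\sum_{k\le n}\alpha_k^2=0$ is enough there. In Banach spaces, Alber, Iusem and Solodov [3] worked with the summability condition $\sum_k\rho(\alpha_k)<\infty$. The main theorem of Alber and Iusem [2, Theorem 3.1] gives (1.3) when $\alpha_k\to0$, $\partial f$ is bounded on bounded sets, and either $B$ is 2-uniformly convex or $\Omega$ is bounded. Their rate estimates hold along subsequences, and they leave estimates for the whole sequence as an open problem.

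Such estimates have since been obtained in Euclidean and Hilbert spaces [16, 9, 14, 19], including normalized steps [19, 18]. Lower bounds appear in [6, 19, 8]. Method (1.2) is also mirror descent [12] with the kernel $\frac12\|\cdot\|^2$. The analyses of mirror descent in [17, 11] require a kernel that is strongly or uniformly convex on the whole feasible set. However, $\frac12\|\cdot\|^2$ is uniformly convex on $B$ only when $B$ is 2-uniformly convex [4]. These analyses therefore do not cover (1.2) on general unbounded sets in spaces such as $L_p$, $p>2$. To our knowledge, it was not known whether the hypotheses of [2, Theorem 3.1] can be dropped, or what should replace them.

Our results are as follows. Theorem 3.1 shows that, in every $B$, the condition

$$\liminf_{n\to\infty}\Lambda_n=0,\qquad \Lambda_n:=\sum_{k=1}^n\rho\Big(\frac{\alpha_k}{\sqrt{A_n}}\Big), \tag{1.4}$$

implies admissibility. The same theorem replaces boundedness of $\Omega$ by the existence of a bounded subsequence of iterates. Thus it contains both cases of [2, Theorem 3.1].

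Theorem 4.2 proves that (1.4) is necessary and sufficient for admissibility of bounded stepsizes in every infinite dimensional $L_p$, $2\le p<\infty$. For $\alpha_k=k^{-a}$, $0<a\le1$, the exact condition is $a>1-2/p$, whereas summability of $\rho(\alpha_k)$ requires $a>1-1/p$. For each $0<a<1-2/p$, Example 4.4 gives stepsizes $\alpha_k\sim k^{-a}$ for which $f(x^k)\to\infty$ in the plane with the $\ell_p$ norm.

For an arbitrary modulus, the role of $\alpha_k$ in Polyak's condition is taken by

$$\Gamma_k=\frac{A_k}{\alpha_k}\,\rho\Big(\frac{\alpha_k}{\sqrt{A_k}}\Big). \tag{1.5}$$

If $\Gamma_k\to0$, the stepsizes are admissible for $B$ and for $\ell_2(B)$, whose dual has a modulus of smoothness equivalent to $\rho$. If they are bounded and $\liminf\Gamma_k>0$, they are not admissible for $\ell_2(B)$ (Theorem 4.7). Consequently, 2-uniform convexity is the weakest hypothesis on the modulus under which $\alpha_k\to0$ suffices (Corollary 4.8). We do not claim that (1.4) is necessary in every individual space.

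Theorem 3.4 bounds $f(x^n)-f^*$ for every $n$, assuming a solution, a feasible starting point and bounded subgradients. The iterates may be unbounded. In a $p$-uniformly convex space, for $\alpha_k=k^{-a}$ with $1-2/p<a<1-1/p$, the bound is $O(n^{1-2/p-a}\log n)$. Theorem 4.3 shows that this order is attained in infinite dimensional $L_p$.

## 2 Auxiliary inequalities

We use the following facts about moduli; see [10, Section 1.e] and [5].

**(G1)** $\rho$ is convex and nondecreasing, $\sqrt{1+\tau^2}-1\le\rho(\tau)\le\tau$, and $\rho(\tau)/\tau\to0$ as $\tau\to0$.

**(G2)** There is an absolute constant $L\ge1$ such that $\rho(\sigma)/\sigma^2\le L\rho(\tau)/\tau^2$ for $0<\tau\le\sigma$.

**(G3)** $\rho(\tau)=\sup\{\tau\epsilon/2-\delta_B(\epsilon):0\le\epsilon\le2\}$. In particular, $B$ is $p$-uniformly convex if and only if $\rho(\tau)\le D\tau^q$ for some $D$ and all $\tau>0$.

**(G4)** The space $\ell_2(B)$ is uniformly convex and uniformly smooth, and $\rho\le\rho_{\ell_2(B)^*}\le L_1\rho$ for some constant $L_1$.

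We also need three properties from [1].

**(V1)** $\frac12(\|\varphi\|_*-\|x\|)^2\le V(\varphi,x)\le\frac12(\|\varphi\|_*+\|x\|)^2$.

**(V2)** $V(J\pi_\Omega(\varphi),z)\le V(\varphi,z)$ for $z\in\Omega$.

**(V3)** If $y=\pi_\Omega(\varphi)$, then $\langle\varphi-Jy,z-y\rangle\le0$ for $z\in\Omega$.

Put $V_k(z)=V(Jx^k,z)$ and $K=2L+3$. The first lemma is a form of the basic estimate of [2].

**Lemma 2.1** *If $z\in\Omega$ and $R\ge\max\{\|x^k\|,\alpha_k\}$, then*

$$V_{k+1}(z)\le V_k(z)-\alpha_k\langle v^k,x^k-z\rangle+KR^2\rho(\alpha_k/R). \tag{2.1}$$

**Proof.** Let $\varphi=Jx^k$, $\psi=-\alpha_kv^k$ and $s=\|\varphi\|_*$. By (V2),

$$V_{k+1}(z)\le V_k(z)+\langle\psi,x^k-z\rangle+\Delta,\qquad \Delta=\tfrac12\|\varphi+\psi\|_*^2-\tfrac12s^2-\langle\psi,x^k\rangle.$$

Convexity gives $\frac12\|\varphi-\psi\|_*^2\ge\frac12s^2-\langle\psi,x^k\rangle$. With $a_\pm=\|\varphi\pm\psi\|_*-s$, it follows that

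$$\Delta\le s(a_++a_-)+\tfrac12(a_+^2+a_-^2)\le2s^2\rho(\alpha_k/s)+\alpha_k^2,$$

where the first term is absent if $s=0$. By (G2), $s^2\rho(\alpha_k/s)\le LR^2\rho(\alpha_k/R)$. By (G1), $\tau^2\le3\rho(\tau)$ for $\tau\le1$, so $\alpha_k^2\le3R^2\rho(\alpha_k/R)$. ■

The error in (2.1) depends on the size of the iterates. The next lemma controls this size through the stepsizes.

**Lemma 2.2** *Let $z\in\Omega$ satisfy $\langle v^k,x^k-z\rangle\ge0$ for $M\le k\le n$. If $R>0$ and*

$$R\ge3(\|x^M\|+\|z\|),\qquad\sum_{k=M}^n\rho(\alpha_k/R)\le\frac1{32K}, \tag{2.2}$$

*then $\max\{\|x^k\|,\alpha_k\}\le R$ for $M\le k\le n$.*

**Proof.** Since $1/(32K)<\rho(1)$, we have $\alpha_k\le R$. Also $\|x^M\|\le R$. Suppose that $\|x^j\|\le R$ for $M\le j\le k$, where $k<n$. Summing (2.1) gives $V_{k+1}(z)\le V_M(z)+R^2/32$. By (V1),

$$\|x^{k+1}\|\le\|z\|+\sqrt{2V_M(z)}+\frac R4\le2\|z\|+\|x^M\|+\frac R4<R.$$

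Induction completes the proof. ■

The last lemma adapts the suffix averaging argument of Shamir and Zhang [16], in the weighted form found in [14]. We apply that argument to suffix minima, because with normalized steps we can compare an iterate only with points of no larger value.

**Lemma 2.3** *Let $F_1,\dots,F_n$, $\gamma_1,\dots,\gamma_n$ and $U$ be nonnegative, and put $E_k=\sum_{j=k}^n\gamma_j$. Suppose that $\sum_{j=1}^n\alpha_jF_j\le U+E_1$, and that*

$$\sum_{j=k}^n\alpha_j(F_j-F_k)\le E_k\quad\text{whenever}\quad F_k=\min_{k\le j\le n}F_j.$$

*Then*

$$F_n\le\frac U{A_n}+\sum_{k=1}^{n-1}\frac{\gamma_k}{A_n-A_k}+\frac{\gamma_n}{\alpha_n}.$$

**Proof.** Let $\mu_k=\min_{k\le j\le n}F_j$, $S_k=A_n-A_{k-1}$ and $\bar\mu_k=S_k^{-1}\sum_{j=k}^n\alpha_j\mu_j$. Given $k$, choose $k'\in[k,n]$ with $F_{k'}=\mu_k$. Then $\mu_j=\mu_k$ for $k\le j\le k'$, so

$$S_k(\bar\mu_k-\mu_k)\le\sum_{j=k'}^n\alpha_j(F_j-F_{k'})\le E_{k'}\le E_k.$$

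For $k<n$ we have $S_{k+1}(\bar\mu_{k+1}-\bar\mu_k)=\alpha_k(\bar\mu_k-\mu_k)$. Hence

$$\bar\mu_{k+1}-\bar\mu_k\le E_k\Big(\frac1{S_{k+1}}-\frac1{S_k}\Big).$$

Add these inequalities to $\bar\mu_1\le(U+E_1)/S_1$. The left side becomes $\bar\mu_n=F_n$, and the coefficient of $\gamma_j$ on the right telescopes to $1/S_{\min\{j+1,n\}}$. ■

## 3 Convergence and rate estimates on unbounded sets

**Theorem 3.1** *Let $\{x^k\}$ be generated by (1.2). Suppose that either*

*(a) the stepsizes satisfy (1.4), or*

*(b) $\alpha_k\to0$ and $\{x^k\}$ has a bounded subsequence.*

*Then $\liminf_{k\to\infty}f(x^k)=f^*$.*

**Proof.** We begin with Polyak's argument, as in [15, 2]. Since $x^k\in\Omega$ for $k\ge2$, failure of the conclusion means $\liminf f(x^k)>f^*$. By continuity, there are then $z\in\Omega$, $d>0$ and $M$ such that $f(y)<f(x^k)$ whenever $\|y-z\|\le d$ and $k\ge M$. For these $y$ and $k$ we have $\langle u^k,y-x^k\rangle<0$. Thus $u^k\ne0$, and maximizing over $y$ gives

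$$\langle v^k,x^k-z\rangle\ge d\qquad(k\ge M). \tag{3.1}$$

Assume (a), and let $n$ run through a subsequence along which $\Lambda_n\to0$. For large such $n$, the radius $R=\sqrt{A_n}$ satisfies (2.2). By Lemma 2.2, inequality (2.1) holds with this one radius for all $M\le k\le n$. Summing and using (3.1), we obtain

$$0\le V_M(z)-d(A_n-A_{M-1})+KA_n\Lambda_n.$$

Dividing by $A_n$ and passing to the limit gives $d\le0$, a contradiction.

Assume (b). There is $U>0$ such that $V_k(z)\le U$ for infinitely many $k$. Put $R=\|z\|+\sqrt{2U}$, so that $V_k(z)\le U$ implies $\|x^k\|\le R$. By (G1), all large $k$ satisfy $\alpha_k\le R$ and $KR^2\rho(\alpha_k/R)\le d\alpha_k/2$. Start from a sufficiently large $k\ge M$ with $V_k(z)\le U$. Induction with (2.1) and (3.1) gives $V_{j+1}(z)\le V_j(z)-d\alpha_j/2$ for all $j\ge k$. This contradicts $A_n\to\infty$. ■

**Corollary 3.2** *Each of the following implies (1.4), and hence admissibility for $B$:*

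*(i) $\Gamma_k\to0$;*

*(ii) $\sum_k\rho(\alpha_k)<\infty$;*

*(iii) $B$ is $p$-uniformly convex and*

$$\liminf_{n\to\infty}\frac1{A_n}\Big(\sum_{k=1}^n\alpha_k^q\Big)^{2/q}=0. \tag{3.2}$$

**Proof.** Convexity gives $\rho(\theta\tau)\le\theta\rho(\tau)$ for $0\le\theta\le1$. Therefore

$$\Lambda_n\le\frac1{\sqrt{A_n}}\sum_{k=1}^n\Gamma_k\frac{\alpha_k}{\sqrt{A_k}}.$$

Since $\sum_{k\le n}\alpha_k/\sqrt{A_k}\le2\sqrt{A_n}$, condition (i) yields $\Lambda_n\to0$. For (ii), use $\Lambda_n\le A_n^{-1/2}\sum_k\rho(\alpha_k)$, valid when $A_n\ge1$. For (iii), (G3) gives $\Lambda_n\le DA_n^{-q/2}\sum_{k\le n}\alpha_k^q$. ■

**Remark 3.3** If $p=2$, then $\alpha_k\to0$ implies (3.2). So (a) and (b) contain the two cases of [2, Theorem 3.1], and $\partial f$ need not be bounded on bounded sets.

For $\alpha_k=k^{-a}$, the quotient in (3.2) has order $n^{1-2/p-a}$ if $0<a<1/q$, and it tends to zero if $1/q\le a\le1$. Thus, for $0<a\le1$, condition (3.2) is equivalent to $a>1-2/p$.

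We turn to estimates for the whole sequence.

**Theorem 3.4** *Suppose that (1.1) has a solution $x^*$, that $x^1\in\Omega$, and that $\|u^k\|_*\le G$ for all $k$, where $G>0$. For every $n$ and every $R\ge\max_{k\le n}\max\{\|x^k\|,\alpha_k\}$,*

$$f(x^n)-f^*\le G\left[\frac{V(Jx^1,x^*)}{A_n}+KR^2\left(\sum_{k=1}^{n-1}\frac{\rho(\alpha_k/R)}{A_n-A_k}+\frac{\rho(\alpha_n/R)}{\alpha_n}\right)\right]. \tag{3.3}$$

*In particular, (3.3) holds for every $R>0$ such that $R\ge3(\|x^1\|+\|x^*\|)$ and $\sum_{k\le n}\rho(\alpha_k/R)\le1/(32K)$.*

**Proof.** If $f(z)\le f(x^j)$, the subgradient inequality gives

$$G\langle v^j,x^j-z\rangle\ge f(x^j)-f(z)\ge0. \tag{3.4}$$

This also holds when $u^j=0$, since then $f(z)=f(x^j)$.

Put $F_j=f(x^j)-f^*$, $\gamma_j=GKR^2\rho(\alpha_j/R)$ and $U=GV_1(x^*)$. Summing (2.1) with $z=x^*$ and using (3.4) gives the first hypothesis of Lemma 2.3. If $F_k=\min_{k\le j\le n}F_j$, sum (2.1) from $k$ to $n$ with $z=x^k$. Since $V_k(x^k)=0$, this gives the second hypothesis, and (3.3) follows. The last assertion follows from (3.4) and Lemma 2.2 with $M=1$ and $z=x^*$. ■

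**Corollary 3.5** *Under the hypotheses of Theorem 3.4, let $B$ be $p$-uniformly convex and $\alpha_k=k^{-a}$, with $1-2/p<a<1$. Then $f(x^n)\to f^*$, and*

$$f(x^n)-f^*=\begin{cases}O(n^{1-2/p-a}\log n),&a<1-1/p,\\ O(n^{-1/p}(\log n)^{2/q}),&a=1-1/p,\\ O(n^{a-1}),&a>1-1/p.\end{cases}$$

**Proof.** Let $Z_n=\sum_{k\le n}k^{-aq}$. By (G3), we may take $R$ in Theorem 3.4 to be a sufficiently large constant multiple of $Z_n^{1/q}$. We have $A_n-A_k\ge(n-k)n^{-a}$. Splitting the sum in (3.3) at $n/2$ therefore gives

$$f(x^n)-f^*=O\Big(Z_n^{2/q-1}\big(Z_nn^{a-1}+n^{-a(q-1)}\log n\big)\Big).$$

In the three cases, $Z_n$ has order $n^{1-aq}$, $\log n$ and $1$, respectively. ■

## 4 Necessity of the stepsize conditions

Let $B$ first be an infinite dimensional $L_p$ space, $2\le p<\infty$. Choose disjointly supported unit vectors $e_0,e_1,\dots$, and put $e_j^*=Je_j$ and $x_j=\langle e_j^*,x\rangle$. Then $\sum_j|x_j|^p\le\|x\|^p$. For a nonzero finite sum $\varphi=\sum_j\varphi_je_j^*$ with $\varphi_j\ge0$, we have $\|\varphi\|_*^q=\sum_j\varphi_j^q$ and

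$$J^*\varphi=\|\varphi\|_*^{2-q}\sum_j\varphi_j^{q-1}e_j. \tag{4.1}$$

As in the Euclidean lower bounds of [6, 19, 8], each step of the following construction opens a new coordinate. Here every coordinate returns exactly to zero at a prescribed time. This lets a single function serve for the entire infinite sequence.

We put $\alpha_0=1$; this number is not included in $A_n$. We write $t^\pm=\max\{\pm t,0\}$.

**Lemma 4.1** *Let integers $m(j)>j$, $j\ge0$, be given. Put $T_j=A_{m(j)}-A_j$ and suppose that*

$$\sum_{j\ge0}(\alpha_j/T_j)^q\le\tfrac12. \tag{4.2}$$

*Then there are a Lipschitz sublinear function $f\ge0$ on $B$ and a sequence (1.2), with $\Omega=B$, such that*

$$f(x^{n+1})\ge\frac18\Big(\sum_{j\in H}\alpha_j^q\Big)^{2/q-1}\sum_{j\in H}\frac{\alpha_j^q}{T_j} \tag{4.3}$$

*for every $n\ge0$ and every nonempty $H\subseteq\{0\le j\le n:A_n-A_j\le T_j/2\}$.*

**Proof.** Let $I_k=\{j:0\le j<k\le m(j)\}$. Define recursively, for $k\ge0$,

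$$b_k=\Big(1-\sum_{j\in I_k}w_j^q\Big)^{1/q},\qquad w_k=\frac{b_k\alpha_k}{T_k}.$$

Induction and (4.2) give $\frac12\le b_k\le1$ and $\sum_jw_j^q\le\frac12$. Hence

$$f(x)=\sum_{j\ge0}w_jx_j^++\sup_{j\ge0}x_j^-$$

is nonnegative, sublinear and 2-Lipschitz. For $k\ge1$ set

$$\varphi^k=\sum_{j\in I_k}w_j(A_{m(j)}-A_{k-1})e_j^*,\qquad x^k=J^*\varphi^k,\qquad u^k=\sum_{j\in I_k}w_je_j^*-b_ke_k^*.$$

By (4.1), the coordinates of $x^k$ are nonnegative and vanish outside $I_k$. Thus $\langle u^k,x^k\rangle=f(x^k)$. Also $\langle u^k,x\rangle\le f(x)$ for all $x$, so $u^k\in\partial f(x^k)$. The definition of $b_k$ gives $\|u^k\|_*=1$.

In $\varphi^k-\alpha_ku^k$, the coefficient of $e_j^*$ is $w_j(A_{m(j)}-A_k)$ for $j\in I_k$, and this vanishes if $m(j)=k$. The coefficient of $e_k^*$ is $\alpha_kb_k=w_k(A_{m(k)}-A_k)$. Hence $\varphi^k-\alpha_ku^k=\varphi^{k+1}$, which is (1.2).

Every $j\in H$ belongs to $I_{n+1}$ and satisfies

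$$\varphi_j^{n+1}\ge\frac{w_jT_j}2\ge\frac{\alpha_j}4,\qquad w_j\ge\frac{\alpha_j}{2T_j}.$$

By (4.1), $f(x^{n+1})\ge\|\varphi^{n+1}\|_*^{2-q}\sum_{j\in H}w_j(\varphi_j^{n+1})^{q-1}$. Since $1<q\le2$, substitution gives (4.3). ■

**Theorem 4.2** *Let $B$ be an infinite dimensional $L_p$ space, $2\le p<\infty$, and let $\{\alpha_k\}$ be bounded. Then admissibility for $B$, condition (1.4) and condition (3.2) are equivalent. If they fail, there are a Lipschitz sublinear $f\ge0$ and a sequence (1.2), with $\Omega=B$, such that*

$$\inf_kf(x^k)>0=f(0)=f^*.$$

*In particular, for $0<a\le1$, the stepsizes $k^{-a}$ are admissible if and only if $a>1-2/p$.*

**Proof.** By Corollary 3.2 and Remark 3.3, it suffices to construct the example when (3.2) fails. Put $Q_n=\sum_{j=0}^n\alpha_j^q$ and $\bar\alpha=\sup_k\alpha_k$. There is then $\Theta\ge1$ such that $A_n\le\Theta Q_n^{2/q}$ for all $n$.

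Let $m(j)$ be the least integer for which $T_j\ge8\Theta Q_j^{2/q}$. Since $Q_j\ge1$, we have $T_j\le(8\Theta+\bar\alpha)Q_j^{2/q}$. Moreover,

$$\sum_{j\ge0}\Big(\frac{\alpha_j}{T_j}\Big)^q\le\frac18\sum_{j\ge0}\frac{\alpha_j^q}{Q_j^2}\le\frac18\Big[1+\sum_{j\ge1}\Big(\frac1{Q_{j-1}}-\frac1{Q_j}\Big)\Big]\le\frac14,$$

so Lemma 4.1 applies.

Given $n\ge0$, take $H=\{j\le n:Q_j\ge Q_n/2\}$. Then $\sum_{j\in H}\alpha_j^q\ge Q_n/2$. For $j\in H$,

$$A_n-A_j\le\Theta Q_n^{2/q}\le4\Theta Q_j^{2/q}\le T_j/2.$$

Thus (4.3) yields

$$f(x^{n+1})\ge\frac{(Q_n/2)^{2/q}}{8(8\Theta+\bar\alpha)Q_n^{2/q}}\ge\frac1{32(8\Theta+\bar\alpha)}.\qquad■$$

The same lemma shows that the first estimate of Corollary 3.5 is exact, including its logarithm.

**Theorem 4.3** *Let $B$ be as in Theorem 4.2 and $\alpha_k=k^{-a}$, with $1-2/p<a<1-1/p$. There are a Lipschitz sublinear $f\ge0$ and a sequence (1.2), with $\Omega=B$, such that*

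$$\limsup_{n\to\infty}\frac{f(x^n)-f^*}{n^{1-2/p-a}\log n}>0.$$

**Proof.** For $N=4^i$, $i\ge i_0$, consider the disjoint sets $H_N=\{j:N/2\le j\le N-\sqrt N\}$. For $j\in H_N$, let $m(j)$ be the least integer with $T_j\ge2(A_N-A_j)$. Then $m(j)>N$. Since the stepsizes decrease, $T_j\le3(A_N-A_j)$. Using $\alpha_N\le\alpha_j\le2\alpha_N$, we get

$$\frac1{3(N-j)}\le\frac{\alpha_j}{T_j}\le\frac1{N-j}.$$

The set $H_N$ therefore contributes $O(N^{(1-q)/2})$ to the sum in (4.2). Choose $i_0$ so that these contributions total at most $\frac14$. For all other $j$, choose $m(j)$ so large that their total is also at most $\frac14$.

Apply (4.3) with $n=N$ and $H=H_N$. Up to a positive factor independent of $N$, it bounds $f(x^{N+1})$ from below by

$$(N^{1-aq})^{2/q-1}\,N^{-a(q-1)}\log N=N^{1-2/p-a}\log N.\qquad■$$

These constructions select particular subgradients at points of nondifferentiability. Below the critical exponent, failure can occur in two dimensions and with no such selection.

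**Example 4.4** Let $B=\mathbf R^2$ with the $\ell_p$ norm, $p>2$, and let $0<a<1-2/p$. We can choose $b$ with $a/(p-2)<b<(1-a)/2$. Put

$$s_k=k^b,\quad t_k=\tfrac12k^{-a},\quad x^k=J^*\big(s_k,(-1)^kt_k\big),\quad\varepsilon_k=\frac{s_{k+1}-s_k}{t_k+t_{k+1}}.$$

The coordinates of $x^k$ satisfy

$$x_1^k=k^b\big(1+2^{-q}k^{-(a+b)q}\big)^{2/q-1},\qquad|x_2^k|\sim2^{1-q}k^{b(2-q)-a(q-1)}\to\infty,$$

and $x_2^k$ has sign $(-1)^k$. Also $\varepsilon_k=k^{a+b-1}h(1/k)$, where $h$ is smooth near $0$ and $h(0)=b$. Differentiation in $k$ shows that, from some $k_0$ on, $x_1^k$ increases, $\varepsilon_k$ decreases, and $x_1^{k+1}-x_1^k=O(k^{b-1})$.

Define $g\in C^1(\mathbf R)$ by $g(x_1^{k_0})=1$ and $g'(x_1^k)=\varepsilon_k$ for $k\ge k_0$, with $g'$ affine between these points and constant to their left. Then $g$ is concave and Lipschitz. It is bounded above because $\sum_kk^{a+2b-2}<\infty$. Hence

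$$f(x)=\big(|x_2|-g(x_1)\big)^+$$

is convex and Lipschitz and attains its minimum $0$.

For large $k$, the function $f$ is differentiable at $x^k$, with gradient $(-\varepsilon_k,(-1)^k)$, and

$$Jx^{k+1}=Jx^k-(t_k+t_{k+1})\nabla f(x^k).$$

A tail of $\{x^k\}$ is therefore generated by (1.2) with $\Omega=B$ and $\alpha_k=(t_k+t_{k+1})(1+\varepsilon_k^q)^{1/q}\sim k^{-a}$. Nevertheless, $f(x^k)\to\infty$.

We return to a general space $B$. The next two lemmas produce a narrow cone on which projected steps gain norm by moving from one edge to the other.

**Lemma 4.5** *For $0<\tau\le\frac18$ there are unit vectors $c,e\in B$ such that*

$$|\langle Jy,e\rangle|\le4\tau\|y\|\quad\text{for }y=c+te,\quad|t|\le\frac{\rho(\tau)}{4\tau}. \tag{4.4}$$

*There are also $\xi,\eta\in B^*$, with $\|\xi\|_*\le3$ and $\|\eta\|_*\le4$, such that $\langle\xi,sc+te\rangle=s$ and $\langle\eta,sc+te\rangle=t$ for all $s,t$.*

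**Proof.** By (G3), there are unit vectors $z_0,z_1$ for which $\epsilon=\|z_1-z_0\|$ and $c'=(z_0+z_1)/2$ satisfy

$$\tau\epsilon/2-(1-\|c'\|)\ge\rho(\tau)/2.$$

Hence $\epsilon\ge\rho(\tau)/\tau$ and $1-\tau\epsilon/2\le\|c'\|\le1$.

Put $e=(z_1-z_0)/\epsilon$ and $h(t)=\|c'+te\|$. On $[-\epsilon/2,\epsilon/2]$, convexity gives

$$1\ge h(t)\ge2h(0)-h(-t)\ge1-\tau\epsilon>0.$$

It follows, again by convexity, that $|h'|\le4\tau$ on $[-\epsilon/4,\epsilon/4]$. Since $h'(t)=\langle J(c'+te),e\rangle/h(t)$, homogeneity gives (4.4) with $c=c'/\|c'\|$.

In particular, $|\langle Jc,e\rangle|\le\frac12$. For $y=sc+te$ we thus have $\|y\|\ge|s|-|t|/2$, and also $\|y\|\ge|t|-|s|$. These imply $|t|\le4\|y\|$ and $|s|\le3\|y\|$. The Hahn–Banach theorem provides $\xi$ and $\eta$. ■

Given these data and $0<\lambda\le\rho(\tau)/(4\tau)$, define, for $\sigma=\pm1$,

$$C=\{sc+te:|t|\le\lambda s\},\qquad\nu_\sigma=\sigma\eta-\lambda\xi,\qquad C_\sigma=\{y\in C:\langle\nu_\sigma,y\rangle=0\}. \tag{4.5}$$

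Within the span of $c$ and $e$, the cone $C$ is described by $\langle\nu_{\pm1},y\rangle\le0$. The inequality in (4.4) holds throughout $C$. Since $\lambda\le\frac14$, we have $1\le\|\nu_\sigma\|_*\le\frac{19}4$.

**Lemma 4.6** *Let $y\in C$, $\beta,\theta\ge0$ and $y'=\pi_C(Jy-\beta\nu_\sigma-\theta\xi)$. Then:*

*(i) $\|y'\|\le\|y\|+6\lambda\beta$;*

*(ii) $\langle Jy',c\rangle\ge\langle Jy,c\rangle+\lambda\beta-\theta$;*

*(iii) if $\beta>4\tau(\|y\|+\|y'\|)$, then $y'\in C_{-\sigma}$.*

**Proof.** Put $\varphi=Jy-\beta\nu_\sigma-\theta\xi$. Since $C$ is a cone, (V3) gives $\|y'\|^2=\langle\varphi,y'\rangle$ and $\langle\varphi-Jy',z\rangle\le0$ for $z\in C$.

We have $\langle\xi,y'\rangle\ge0$ and $-\langle\nu_\sigma,y'\rangle\le2\lambda\langle\xi,y'\rangle\le6\lambda\|y'\|$. These inequalities and $\|y'\|^2=\langle\varphi,y'\rangle$ prove (i). Taking $z=c$ proves (ii).

If $y'\notin C_{-\sigma}$, then $y'-r\sigma e\in C$ for small $r>0$. By (V3) and (4.4),

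$$0\ge\langle\varphi-Jy',-\sigma e\rangle=\beta-\sigma\langle Jy-Jy',e\rangle\ge\beta-4\tau(\|y\|+\|y'\|).$$

This proves (iii). ■

**Theorem 4.7** *Let $\{\alpha_k\}$ be bounded and suppose that $\liminf_k\Gamma_k>0$, with $\Gamma_k$ computed for $B$. Then there are a closed convex cone $\Omega\subset\ell_2(B)$, a Lipschitz sublinear $f$ on $\ell_2(B)$, and a sequence (1.2), such that*

$$\inf_kf(x^k)>0=f(0)=f^*.$$

**Proof.** Choose $\gamma\in(0,1]$ with $\Gamma_k\ge\gamma$ for all $k$, and put $\kappa=\gamma/2000$. Let

$$P_n=\{k:4^n\le A_k<4^{n+1}\},\qquad\tau_n=\min_{k\in P_n}\frac{\alpha_k}{\sqrt{A_k}}. \tag{4.6}$$

Since the stepsizes are bounded, there is $n_0\ge1$ such that, for $n\ge n_0$,

$$2\cdot4^n\le\sum_{k\in P_n}\alpha_k\le4\cdot4^n,\qquad\tau_n\le\tfrac18.$$

Also $\alpha_k\ge2^n\tau_n$ for $k\in P_n$. At the index attaining the minimum in (4.6), we find

$$\rho(\tau_n)/\tau_n=\Gamma_k/\sqrt{A_k}\ge\gamma2^{-n-1}.$$

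We can therefore apply Lemma 4.5 and (4.5) with $\tau=\tau_n$ and $\lambda=\lambda_n:=\kappa2^{-n}$. Denote the resulting objects by $c_n$, $\xi_n$, $\nu_{n,\sigma}$, $C_n$ and $C_{n,\sigma}$.

Index the components of $\ell_2(B)$ by $n\ge n_0$. Put $w_n=\lambda_n/200$ and $W=(w_n\xi_n)_n$, so that $0<\|W\|_*\le\frac14$. Define

$$\Omega=\{x:x_n\in C_n\text{ for all }n\},\qquad f(x)=\langle W,x\rangle+\sup_{n,\sigma}\langle\nu_{n,\sigma},x_n\rangle^+.$$

The function $f$ is Lipschitz and sublinear. On $\Omega$ it equals $\sum_nw_n\langle\xi_n,x_n\rangle$, which is positive except at $0$. At any $x\in\Omega$, the functional $W$ is a subgradient. If $x_n\in C_{n,\sigma}$, then so is $W+\nu_{n,\sigma}$, with the second term placed in component $n$. Since $V$ is additive over the components, both $J$ and $\pi_\Omega$ act componentwise.

Start with $x^1_{n_0}=sc_{n_0}$, where $s>0$ is chosen below, and all other components zero. Use $u^k=W$ before $P_{n_0+1}$, and

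$$u^k=W+\nu_{n,(-1)^k}\qquad(k\in P_n,\ n>n_0). \tag{4.7}$$

Write $\beta_k=\alpha_k/\|u^k\|_*$. In (4.7) we have $\frac12\le\|u^k\|_*\le5$, so $\alpha_k/5\le\beta_k\le2\alpha_k$. Component $n$ evolves as in Lemma 4.6, with $\theta=w_n\beta_k$. The value of $\beta$ is $\beta_k$ if $k\in P_n$ and $n>n_0$, and is zero otherwise.

We check that (4.7) always selects a subgradient. Let $n>n_0$. By Lemma 4.6(i), component $n$ is zero at the start of $P_n$, so it lies on both edges. Before and after every step in $P_n$, its norm is at most

$$6\lambda_n\sum_{k\in P_n}\beta_k\le48\kappa2^n.$$

For $k\in P_n$ it follows that

$$4\tau_n(\|x_n^k\|+\|x_n^{k+1}\|)\le384\kappa\alpha_k<\alpha_k/5\le\beta_k.$$

By Lemma 4.6(iii), $x_n^{k+1}\in C_{n,(-1)^{k+1}}$, as required.

Now let $k\in P_{n+1}$, $n>n_0$. Summing Lemma 4.6(ii) from the start of $P_n$ gives

$$\langle Jx_n^k,c_n\rangle\ge\lambda_n\sum_{j\in P_n}\beta_j-w_n\sum_{j\in P_n\cup P_{n+1}}\beta_j\ge4^n\Big(\frac25\lambda_n-40w_n\Big)=\frac{4^n\lambda_n}5.$$

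On $C_n$ we have $\langle Jy,c_n\rangle\le\|y\|\le2\langle\xi_n,y\rangle$. Therefore

$$f(x^k)\ge\frac{w_n4^n\lambda_n}{10}=\frac{\kappa^2}{2000}.$$

Only finitely many indices remain. The numbers $\beta_k$ do not depend on $s$. By Lemma 4.6(ii), a sufficiently large $s$ keeps $x^k_{n_0}\ne0$ at all these indices, so $f(x^k)>0$ there as well. ■

**Corollary 4.8** *(i) Suppose that $\{\alpha_k\}$ is bounded and $\Gamma_k$ has a limit in $[0,\infty]$. Then the stepsizes are admissible for $\ell_2(B)$ if and only if this limit is zero.*

*(ii) $B$ is 2-uniformly convex if and only if every positive nonsummable sequence tending to zero is admissible for $\ell_2(B)$.*

*(iii) Every bounded positive nonsummable sequence, for instance $1/k$, fails to be admissible for some uniformly convex and uniformly smooth space isomorphic to $\ell_2$.*

**Proof.** (i) Combine Corollary 3.2(i), (G4) and Theorem 4.7.

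(ii) If $B$ is 2-uniformly convex, then so is $\ell_2(B)$ by (G3) and (G4), and Remark 3.3 applies. Otherwise, (G2) and (G3) show that $\rho(\tau)/\tau^2\to\infty$ as $\tau\to0$. Put

$$\chi_k=\inf_{0<\tau\le k^{-1/2}}\frac{\rho(\tau)}{\tau^2},\qquad\alpha_k=\min\big\{1,\max\{1/k,1/\chi_k\}\big\}.$$

These stepsizes are nonincreasing and nonsummable, and they tend to zero. Since $A_k\ge k\alpha_k$, we have $\alpha_k/\sqrt{A_k}\le k^{-1/2}$. Hence $\Gamma_k\ge\alpha_k\chi_k\ge1$ for large $k$, and Theorem 4.7 applies.

(iii) With the notation (4.6), choose $b_n\in(0,1]$ such that $b_n\le\tau_n/4$ whenever $P_n\neq\emptyset$. Let $B^*$ be $\mathbf R^2$ with the norm

$$N(s,t)=\sqrt{s^2+t^2}+\sum_{n\ge1}2^{-n}\sqrt{b_n^2s^2+t^2}.$$

This norm is strictly convex and is $C^1$ away from the origin. In two dimensions, this makes $B$ uniformly convex and uniformly smooth.

We have $1\le N(1,0)\le2=N(0,1)$. Testing $\rho$ on the two coordinate axes gives, for $\tau\ge4b_n$,

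$$\rho(\tau)\ge\tfrac12\big(N(1,\tau/2)-N(1,0)\big)\ge2^{-n-1}(\tau/2-b_n)\ge2^{-n-3}\tau.$$

Thus $\Gamma_k\ge\frac18$ for $k\in P_n$, $n\ge1$. Theorem 4.7 applies to $\ell_2(B)$, which is isomorphic to $\ell_2$. ■
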